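# The Limits of Bounded Planning in Passive POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a Passive POMDP cannot influence the world, and with unlimited resources it only has to run a Bayes filter. We show that bounding its information rates makes planning NEXP-complete, even approximately. The hardness survives block coding over any number of independent copies of the world. In worlds that mix fast enough, under a rank condition, the difficulty disappears: a stationary agent that remembers only its last action is globally optimal in the long run, and its information rates give the exact limits of finite-state controllers.

## 1. Introduction

### 1.1. Passive POMDPs

A Passive POMDP describes an agent that watches a world it cannot affect. The world is a Markov chain $W_1,\dots,W_n$ with initial law $P_1$ and transition law $p$. At step $t$ the agent receives an observation $O_t\sim\sigma(\cdot|W_t)$ and updates its memory by a kernel $q_t(M_t|M_{t-1},O_t)$. It then takes an action $A_t=a_t(M_t)$, at cost $d(W_t,A_t)\in[0,1]$. The alphabets $\mathcal W,\mathcal O,\mathcal A,\mathcal M_t$ are finite, and $M_0$ is constant.

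An unconstrained agent has nothing to plan. It tracks the posterior of $W_t$ and chooses the cheapest action, which takes polynomial time per step.

### 1.2. Information Constraints

Fox & Tishby (2012) proposed a sequential rate-distortion theory for this setting. They bound the information that enters $M_t$ from memory, from the sensor, and from both together. They give an algorithm that finds a local optimum, and expect that some instances are very hard while suitably structured ones are easier.

Two questions remain. The first is how hard the global optimum is to find. The second is whether the rates have the meaning they have in Shannon's theory, as the least resources needed when many copies are coded together. This is not automatic here, because the input to each step contains a codeword from the previous step, whose structure the agent may exploit.

We prove two main results.

1. **In general, bounded planning is NEXP-complete** (theorem 2). This holds for explicitly given models, a unary horizon and inverse-polynomial accuracy, when the rates are the only restriction on memory. One reduction works for every block length, so the operational limit is NEXP-hard too.
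2. **In fast-mixing worlds, the single-copy theory is exact** (theorem 7). Under a rank condition, a stationary solution of Fox and Tishby's optimality conditions is optimal in the long run among all memory alphabets, time-dependent policies and block lengths.

Section 2 defines the rates and their operational counterpart. Sections 3 and 4 prove the two results, and section 5 gives an example.

### 1.3. Related Work

Finite-horizon planning is PSPACE-complete for POMDPs (Papadimitriou & Tsitsiklis, 1987) and NEXP-complete for teams of two agents (Bernstein et al., 2002). Optimizing a controller of a given size is NP-hard (Vlassis et al., 2012); see Bovy et al. (2026) for recent classifications. Such reductions use a world that records the agent's actions and checks them against each other. A passive world cannot do this.

A forgetful agent is known to resemble a team (Koller & Megiddo, 1992). Here, however, the agent chooses what to forget. We make it play a two-prover game against itself (Babai et al., 1991), using the proof system of Ben-Sasson & Viola (2014) and parallel repetition (Raz, 1998; Holenstein, 2009).

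The closest coding problem is the cascade of Cuff et al. (2009), which corresponds to two memory updates. Their inner and outer bounds meet in special cases. Yang et al. (2016) obtain asymptotically matching bounds for Gaussian sums at high resolution. Fox & Tishby (2016) optimize within linear-Gaussian controllers. Kutay et al. (2026) and Feng & Meng (2026) bound performance in terms of the memory size of a single copy. Our converse combines an auxiliary variable in the manner of Ozarow (1980) with the sum identity of Csiszár & Körner (1978).

## 2. Preliminaries

Logarithms are in base 2. An *agent on $N$ copies* faces $N$ independent copies of the world with one shared memory, so that $W_t$, $O_t$ and $A_t$ are $N$-tuples. Its cost and rates are

$$\mathcal D=\frac1{nN}\sum_{t,i}\mathrm E\,d(W_{t,i},A_{t,i}),\qquad \mathcal I_C=\frac1{nN}\sum_tI(M_{t-1},O_t;M_t),$$

$$\mathcal I_M=\frac1{nN}\sum_tI(M_{t-1};M_t|O_t),\qquad \mathcal I_S=\frac1{nN}\sum_tI(O_t;M_t|M_{t-1}).$$

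Both $\mathcal I_M$ and $\mathcal I_S$ are at most $\mathcal I_C$. Following Fox and Tishby, the agent *achieves* $(R_M,R_S,D)$ if

$$\mathcal D\le D,\qquad \mathcal I_M\le R_M,\qquad \mathcal I_S\le R_S,\qquad \mathcal I_C\le R_M+R_S.$$

Their setting has $N=1$ and identifies memory with action. We let the planner choose the memory alphabets, and return to their version in corollary 6.

A *controller* is a deterministic agent. Its storage rate is $\frac1{nN}\sum_t\log|\mathcal M_t|$. Its sensing rate is $\frac1{nN}\sum_t\log b_t$, where $b_t$ is the largest number of successors of a state at step $t$. This is the rate at which a sensor that knows the state can name the successor. The *operational region* is the closure of the triples that bound from above the storage rate, sensing rate and cost of some controller, on some number of copies.

The following is a standard random-coding argument.

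**Lemma 1.** *The operational region is the closure of the triples that bound $(\mathcal I_C,\mathcal I_S,\mathcal D)$ from above for some agent, on some number of copies.*

*Proof.* The storage and sensing rates of a controller bound its $\mathcal I_C$ and $\mathcal I_S$. Conversely, regard the copies of a given agent as one world, and take $N$ copies of that world.

At step $t$ let $I=I(M_{t-1},O_t;M_t)$ and $J=I(M_{t-1};M_t)$. Write $q$ for the product kernel and $\bar q$ for its marginals. Draw $\lceil2^{N(I+2\epsilon)}\rceil$ words from $\bar q(m')$, each with an independent uniform mark in $[0,1]$. From $(m,o)$, move to the first word $m'$ such that

$$\text{mark}\le 2^{-N(I+\epsilon)}\frac{q(m'|m,o)}{\bar q(m')}\le1\qquad\text{and}\qquad \frac{\bar q(m'|m)}{\bar q(m')}\ge2^{N(J-\epsilon)}.$$

Use a default word if none qualifies, or if more than $2^{N(I-J+4\epsilon)}$ words pass the second test.

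Under the product law of $(m,o)$, both exceptions have vanishing probability, by the law of large numbers and Markov's inequality. The first qualifying word is a rejection sample from $q$, conditioned on an event whose probability tends to 1. By induction on $t$, the process averaged over codebooks approaches the product process in total variation. Fix codebooks whose cost is at most the average. Since $I-J=I(O_t;M_t|M_{t-1})$, the rates are as required. $\square$

## 3. Worst-Case Planning

### 3.1. The Decision Problem

An instance of *Bounded Planning* consists of rational tables $P_1,p,\sigma,d$, rationals $R_M,R_S,D$, and integers $n$ and $1/\epsilon$ in unary. In a yes-instance, some single-copy agent achieves $(R_M,R_S,D)$. In a no-instance, none achieves $(R_M+\epsilon,R_S+\epsilon,D+\epsilon)$.

**Theorem 2.** *Bounded Planning is NEXP-complete under polynomial-time many-one reductions. The reduction has $D=0$ and the following properties.*

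*(i) In a yes-instance, a single-copy controller has $\mathcal D=0$, $\mathcal I_C\le R_M$ and $\mathcal I_S\le R_S$.*

*(ii) In a no-instance, for every $N$, every agent on $N$ copies with $\mathcal D\le\epsilon$ has $\mathcal I_M>R_M+\epsilon$.*

We prove membership first. The reduction occupies sections 3.2–3.4.

**Lemma 3.** *Bounded Planning is in NEXP.*

*Proof.* We shrink the alphabets of a given agent in the order $t=1,\dots,n$. Replace $q_t(m|\cdot)$ by $\lambda_mq_t(m|\cdot)$, where $\lambda\ge0$ satisfies the $|\mathcal M_{t-1}||\mathcal O|$ normalization equations.

The joint law of the process, and hence the cost, is linear in $\lambda$. Earlier rates do not change. The rates at step $t$ are affine in $\lambda$, because the law of $(M_{t-1},O_t)$ given $M_t=m$ does not change. Each later rate is a (conditional) mutual information across a fixed kernel, and is concave in the law of the kernel's input.

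Each of $\mathcal D,\mathcal I_C,\mathcal I_M,\mathcal I_S$ therefore lies below a tangent at $\lambda\equiv1$. Four more linear equations keep these tangents constant. A vertex of the resulting polytope has at most $|\mathcal M_{t-1}||\mathcal O|+4$ nonzero coordinates, and increases none of the four quantities.

We may thus assume $|\mathcal M_t|\le(|\mathcal O|+4)^t$. By continuity of entropy, rounding the kernels to polynomially many bits changes each quantity by at most $\epsilon/4$. A nondeterministic machine can guess the tables and evaluate them to that accuracy in exponential time. $\square$

### 3.2. Affine Constraints

We use two published results.

*Projection proofs* (Ben-Sasson & Viola, 2014). For each language in NEXP, a polynomial-time algorithm turns an input into maps $Q_1,\dots,Q_T:\{0,1\}^r\to\{0,1\}^r$ and a 3CNF formula $\Phi$ in $T$ variables. Each output bit of $Q_k$ is a constant, an input bit or its negation. If the input is in the language, some $\Pi:\{0,1\}^r\to\{0,1\}$ satisfies $\Phi(\Pi(Q_1z),\dots,\Pi(Q_Tz))$ for all $z$. Otherwise every $\Pi$ satisfies it for at most half of the $z$.

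*Parallel repetition* (Holenstein, 2009). If a two-prover game with answer sets $\mathcal X,\mathcal Y$ has value $1-x$, then the probability of winning all of $N$ parallel copies is at most $(1-x^3/6000)^{N/\log(|\mathcal X||\mathcal Y|)}$.

We first put the proof system in a form where the entropy of a query is easy to compute.

**Lemma 4.** *For each language in NEXP, one can compute from an input, in polynomial time, an inverse polynomial $\beta$, affine subspaces $V_1,\dots,V_T\subseteq\mathbb F_2^r$, and $K$ constraints. Constraint $c$ has three distinct indices $k_{c,j}$, affine maps $Q_{c,j}:\mathbb F_2^r\to V_{k_{c,j}}$, and a nonempty set $S_c\subseteq\{0,1\}^3$. Define locations $v_j=(k_{c,j},Q_{c,j}z)$ for $j=1,2,3$. For uniform $(c,z,j)$:*

1. *Given that $v_j$ has first component $k$, its second component is uniform on $V_k$.*
2. *If the input is in the language, some assignment $F$ of bits to locations always has $(F(v_1),F(v_2),F(v_3))\in S_c$.*
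3. *Otherwise every $F$ violates this with probability at least $\beta$.*

*Proof.* Assume $T\ge3$. Let $V_k$ be the image of $Q_k$, numbered so that $|V_1|\le\dots\le|V_T|$. Each of the $K_0$ clauses of $\Phi$ gives a constraint on the locations $(k,Q_kz)$ of its variables. Any constraint with fewer than three indices is padded with further locations of this form, which it ignores.

Now consider each pair $l<k$ for which $U=V_l\cap V_k$ has $|U|\ge|V_k|/(8T^2)$. Each of $V_l,V_k$ is a disjoint union of at most $8T^2$ translates of $U$. Choose one shift for each translate, with shift 0 for $U$ itself, and an affine map $P$ onto $U$. For every pair of translates $U+e\subseteq V_l$ and $U+e'\subseteq V_k$, add a constraint on $(l,Pz+e)$ and $(k,Pz+e')$. It requires equal bits if $e=e'=0$, and requires nothing otherwise.

Property 1 holds because all translates occur equally often. Property 2 holds with $F(k,x)=\Pi(x)$.

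For property 3, suppose $F$ violates every constraint with probability below $\beta'=1/(8T^2+8K_0)$. Put $\Pi(x)=F(l,x)$ for the least $l$ with $x\in V_l$. For each $l<k$,

$$\Pr[\,Q_kz\in V_l\text{ and }F(l,Q_kz)\ne F(k,Q_kz)\,]\le 1/(8T^2),$$

either because the intersection is small or by its equality constraint. So $\Pi$ agrees with $F$ on all queries with probability at least $7/8$. It then satisfies $\Phi$ with probability at least $3/4$, and the input is in the language. Take $\beta=\beta'/K$. $\square$

### 3.3. The World

The world draws the following independently and uniformly:

- a constraint $c$, a string $z\in\mathbb F_2^r$ and a position $j\in\{1,2,3\}$;
- two probes $i,i'\in\{1,\dots,r\}$;
- six bits $y_{m,b}$, for $m\in\{1,2,3\}$ and $b\in\{0,1\}$, which we call *tokens*.

Write $v=v_j$ and $y_a=(y_{1,a_1},y_{2,a_2},y_{3,a_3})$. The world follows table 1, for $n=r+2L+4$ steps. A failed test costs 1, and everything else is free.

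*Table 1.* The schedule of the hard instances

| Phase | Steps | Observation | Required action |
|---|---|---|---|
| Reading | $r+1$ | $(c,y)$, then the bits of $z$ | none |
| First pause | $L$ | blank | none |
| First test | 1 | $i$ | $(c,z_i,a,y_a)$ for some $a\in S_c$ |
| Selection | 1 | $j$ | none |
| Second pause | $L$ | blank | none |
| Second test | 1 | $i'$ | $(k_{c,j},(Q_{c,j}z)_{i'},b,y_{j,b})$ for some bit $b$ |

The world never stores $z$. Its state consists of the clock, $(c,y,j,i,i')$, the current bit of $z$, the bit $z_i$, and a running parity for $(Q_{c,j}z)_{i'}$. All tables therefore have polynomial size.

The world cannot compare $b$ with $a_j$, so the information constraint does this for it. To answer with $b\ne a_j$, the agent must carry a fourth token through the first pause. To answer with $b=a_j$, it must carry $b$ through the second pause, which is cheap only if $b$ is essentially determined by the location and its tokens.

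Define

$$h_1=\log K+r+3,\qquad h_2=H(v)+1,\qquad h_0=\lceil\log K\rceil+r+6,$$

$$B=(r+4)h_0,\qquad \kappa=10^{-6}\beta^3,\qquad L=\lceil100B/\kappa^2\rceil.$$

By property 1 of lemma 4, $H(v)=H(k_{c,j})+\mathrm E\dim V_{k_{c,j}}$, which can be evaluated to any polynomial number of bits. Set $nR_S=B$, and let $nR_M$ be an integer with

$$L(h_1+h_2)+B\le nR_M\le L(h_1+h_2)+2B.$$

Choose an inverse polynomial $\epsilon$ so that $\eta=rn\epsilon$ satisfies

$$(2h_0+1)\eta+4\sqrt\eta\le\kappa^2/80.\tag1$$

*Proof of theorem 2(i).* The controller stores what it reads. When $z$ is complete it sets $a_m=F(v_m)$ and keeps only $(c,z,y_a)$, of entropy $h_1$. On seeing $j$ it keeps only $(v,y_{j,F(v)})$, of entropy $h_2$. At each test it appends the requested bit to its state, and passes.

The pauses contribute $L(h_1+h_2)$ to $n\mathcal I_C$ and nothing to $n\mathcal I_S$. At each of the other $r+4$ steps the state has entropy at most $h_0$. These steps contribute at most $B$ to either sum. $\square$

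### 3.4. From an Agent to Two Provers

Put $X=(c,z,y)$ and $Y=(v,y_{j,0},y_{j,1})$. Consider the game in which one prover sees $X$ and answers $a\in\{0,1\}^3$, while the other sees $Y$ and answers a bit $b$. They win if $a\in S_c$ and $a_j=b$. The indices of a constraint are distinct, so $(X,Y)$ determines $j$.

**Lemma 5.** *In a no-instance, the probability of winning $N$ parallel copies of this game is at most $2^{-\kappa N}$.*

*Proof.* Fix a strategy of the second prover in one copy. Draw an independent token pair for every location, and let $F$ record the prover's answers. Since $v_1,v_2,v_3$ are distinct, the prover's answers at the three positions have the same joint law with $(c,z)$ as the values of $F$. They lie outside $S_c$ with probability at least $\beta$, and then the provers lose for some $j$. The value is thus at most $1-\beta/3$. Apply parallel repetition, with $\log(|\mathcal X||\mathcal Y|)=4$. $\square$

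We also need a form of Fano's inequality. If a variable $U$ determines a set $E_U$ of values of $X$, then

$$I(X;U)\ge\mathrm E\Big[\mathbf 1\{X\in E_U\}\log\frac1{P_X(E_U)}\Big]-2\sqrt{\Pr(X\notin E_U)}.\tag2$$

To see this, apply data processing to $D_{KL}(P_{X|U}\|P_X)$ through the indicator of $E_U$. Then use Jensen's inequality and the bound $2\sqrt x$ on the binary entropy of $x$.

*Proof of theorem 2(ii).* Take an agent on $N$ copies with $\mathcal D\le\epsilon$. Now $X$, $Y$ and $j$ denote $N$-tuples. Let $M$ and $M'$ be the memory states at the ends of the two pauses. During a pause the memory rate is $I(M_{t-1};M_t)$, so data processing gives

$$nN\,\mathcal I_M\ge L\,[\,I(X;M)+I(X,M,j;M')\,].\tag3$$

*Decoding.* From $M$, simulate the first test $r$ times. Use a fresh uniform probe vector and its shifts modulo $r$, so that every copy is asked for every bit. Each run has the same joint law with $X$ as the real test. The runs give an estimate $\hat z$, and the first run gives $\hat c$, $\hat a$ and three claimed tokens. In the same way, $M'$ gives $\hat v$, $\hat b$ and one claimed token.

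Averaged over copies, the probability that any run fails is at most $rn\mathcal D\le\eta$. Let $\delta$ be the average probability that $\hat b\ne\hat a_j$.

*The first pause.* All these claims, together with $j$, are generated from $M$ and randomness independent of $X$. In one copy, the claims from the first test confine $X$ to a set of probability $2^{-h_1}$. When $\hat b\ne\hat a_j$, the additional token halves this set. The copies of $X$ are independent, so we may sum (2) over them:

$$I(X;M)/N\ge h_1+\delta-h_0\eta-2\sqrt\eta.\tag4$$

*The second pause.* Since $Y$ is a function of $(X,j)$,

$$I(X,M,j;M')=I(Y;M')+I(X,M,j;M'|Y).$$

In one copy, the claims from $M'$ confine $Y$ to a set of probability $P_v(\hat v)/2$. When they are correct, this probability is at least $2^{-h_0}$. Hence

$$I(Y;M')/N\ge h_2-h_0\eta-2\sqrt\eta.\tag5$$

For the remaining term, let the first prover run the agent on $X$ and decode $\hat a$. In each copy with $\hat a\notin S_c$, the prover substitutes a member of $S_c$. Let $\tilde b$ be the tuple of its answers at the positions $j$. The second prover guesses the most likely value of $\tilde b$ given $Y$.

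They win all copies with probability at least $2^{-H(\tilde b|Y)}$, so lemma 5 gives $H(\tilde b|Y)\ge\kappa N$. On the other hand, $\tilde b$ and $\hat b$ are generated from $(X,M,j)$ and $M'$ respectively, with independent randomness. They differ in an expected fraction at most $\delta+\eta$ of the copies. Therefore

$$\kappa N\le I(\tilde b;\hat b|Y)+H(\tilde b|\hat b)\le I(X,M,j;M'|Y)+2N\sqrt{\delta+\eta}.\tag6$$

*Summing.* Whether or not $\delta+\eta\ge\kappa^2/16$, we have

$$\delta+\max\{0,\kappa-2\sqrt{\delta+\eta}\}\ge\kappa^2/16-\eta.$$

With (1) and (3)–(6), this gives

$$n\mathcal I_M\ge L(h_1+h_2+\kappa^2/20)\ge L(h_1+h_2)+5B>n(R_M+\epsilon).\qquad\square$$

### 3.5. Consequences

**Corollary 6.**

*(a) Bounded Planning has no polynomial-time algorithm.*

*(b) It is NEXP-hard to approximate, to inverse-polynomial accuracy, either the operational region or the minimum of $\mathcal D+\gamma_C\mathcal I_C$ for a given price $\gamma_C$.*

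*(c) Unless NEXP = PSPACE, randomized circuits of polynomial size cannot implement, on all yes-instances, an agent within $\epsilon/2$ of the targets.*

*(d) If memory is identified with an explicitly listed action set, as in Fox & Tishby (2012), the problem is NP-complete.*

*Proof.* Part (a) follows from the time hierarchy theorem. Part (b) follows from theorem 2, using lemma 1 for the region and $\gamma_C=\epsilon/(R_M+\epsilon)$ for the minimum. For (c), a polynomial-space machine could enumerate the circuits and evaluate their cost and rates by summing over all runs.

For (d), membership follows by guessing rounded kernels. For hardness, take a 3CNF formula, set $r=1$, and give each variable a one-point space $V_k$. The clauses satisfy the conclusion of lemma 4 with $\beta=1/K$. Write the clock and the answers $a,b$ into the state of the controller of section 3.3, which adds no entropy. Its states then lie in a set of polynomial size, with an action map that does not depend on $F$. Use this set as the listed alphabet. $\square$

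## 4. Exact Sequential Rate-Distortion

### 4.1. Variational Principle

Fix nonnegative prices and consider the Lagrangian

$$\mathcal L=\mathcal D+\gamma_C\mathcal I_C+\gamma_M\mathcal I_M+\gamma_S\mathcal I_S.$$

Let $\gamma$ be the sum of the prices. We assume that neither channel is free, meaning that $\alpha_M=\gamma_C+\gamma_M$ and $\alpha_S=\gamma_C+\gamma_S$ are positive.

Fix a positive law $\pi$ on $\mathcal W$, a positive sensor $\sigma$, and a cost $d$. The *memoryless problem* is to minimize $\mathrm E\,d(W,A)+\alpha_SI(O;A)$ over kernels $q(a|o)$, with $W\sim\pi$. The *rank condition* is that it has a minimizer $q^0$ whose matrix has rank $|\mathcal A|$.

For a positive kernel $q(a'|a,o)$, let $\Lambda(q)$ be the steady-state Lagrangian of the single-copy agent that remembers only its action and updates it by $q$.

**Theorem 7.** *Under the rank condition, there are $\rho>0$ and $C$ with the following property. For every stationary world with $|p(w'|w)-\pi(w')|\le\rho$ for all $w,w'$, there is a positive kernel $q^*$ such that*

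$$\mathcal L\ge\Lambda(q^*)-C/n$$

*for every horizon $n$, every $N$ and every agent on $N$ copies.*

*The kernel $q^*$ attains $\Lambda(q^*)$ as $n\to\infty$. When $\gamma_M=0$, the minimum over the operational region of cost plus $\gamma_C$ times storage rate plus $\gamma_S$ times sensing rate also tends to $\Lambda(q^*)$.*

The last two statements follow from the inequality, convergence to the steady state, and lemma 1. The rest of this section proves the inequality.

**The candidate.** Put $\xi(o,a)=2^{-\mathrm E[d(W,a)|o]/\alpha_S}$. Every minimizer of the memoryless problem has the form $q(a|o)\propto\bar q(a)\xi(o,a)$, where $\bar q$ maximizes $\mathrm E\log\sum_a\bar q(a)\xi(O,a)$. Strict concavity of the logarithm determines the sums $\sum_a\bar q(a)\xi(o,a)$, and the rank condition then determines $\bar q$. So $q^0$ is unique and positive.

If $p(\cdot|w)=\pi$ for all $w$, the old action $A$ is independent of $O$, and

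$$\Lambda(q)\ge\mathrm E\,d(W,A')+\alpha_SI(O;A')+\alpha_MI(A;A'|O).$$

In this case $q^0$ is the unique minimizer of $\Lambda$. For general $p$, let $q^*$ minimize $\Lambda$ over a fixed closed ball of positive kernels around $q^0$. By compactness, $q^*\to q^0$ uniformly as $\rho\to0$. For small $\rho$, it is therefore an interior critical point.

Let $P^*$ be the stationary law of the single-copy process under $q^*$. Define

$$\psi(w,a,o,a')=d(w,a')+\gamma\log\frac{P^*(o|a,a')}{P^*(o|a)}+\alpha_M\log\frac{P^*(a,a')}{P^*(a)P^*(a')}-\gamma_M\log\frac{P^*(o|a')}{P^*(o)}.$$

This is the pointwise Lagrangian. Indeed, with $M=M_{t-1}$, $O=O_t$ and $M'=M_t$, the priced rates of a step add up to

$$\gamma I(O;M'|M)+\alpha_MI(M;M')-\gamma_MI(O;M').\tag7$$

Let $\nu$ solve the Poisson equation

$$\nu(w,a)+\Lambda(q^*)=\sum_{o,a'}\sigma(o|w)\,q^*(a'|a,o)\,\Psi(w,a,o,a'),\qquad \Psi=\psi+\sum_{w'}p(w'|w)\nu(w',a').$$

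The chain has transition probabilities bounded below, so $\nu$ can be chosen uniformly bounded. Put $\phi=\Psi-\sum_{a'}q^*(a'|a,o)\Psi$. For any agent, in any one copy,

$$\mathrm E\psi=\Lambda(q^*)+\mathrm E\phi+\mathrm E\nu(W_t,A_{t-1})-\mathrm E\nu(W_{t+1},A_t),\tag8$$

where $\psi$ and $\phi$ are evaluated at $(W_t,A_{t-1},O_t,A_t)$. Here we fix $A_0$ arbitrarily and extend the world by an unseen step at each end.

The function $\phi$ is centered in two ways:

$$\sum_{a'}q^*(a'|a,o)\,\phi=0,\qquad \sum_wP^*(w|a,o)\,\phi=0.\tag9$$

The first holds by definition. For the second, $\Lambda(q)$ and the steady-state mean of the fixed function $\psi$ have the same derivative at $q^*$. By (8), this derivative in direction $\delta q$ is $\sum P^*(w,a,o)\,\delta q(a'|a,o)\,\phi$. It vanishes, so the second sum in (9) does not depend on $a'$, and the first identity makes it zero. These are Fox and Tishby's optimality conditions in stationary form.

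### 4.2. Distance from Product Form

To bound $I(M;M')$ we introduce a variable $Z$ that makes successive actions conditionally independent under $P^*$. Fix $\theta\in(0,1/2)$, to be chosen later, and let $\bar q$ be the law of an action under $P^*$. Set $Z=A$ with probability $\theta$, and otherwise draw $Z$ from $\bar q$. Then draw $A'$ from

$$\bar q(\cdot)+\theta^{-1}\big(P^*(A'=\cdot\,|A=Z)-\bar q(\cdot)\big).$$

For small $\rho$ this is a positive kernel, and it reproduces the law of $(A,A')$. As $\rho\to0$,

$$P^*(z|a,a')=\theta\,\mathbf 1\{z=a\}+(1-\theta)\bar q(z)+o(1).\tag{10}$$

Both under $P^*$ and for an arbitrary agent, we attach $Z$ by drawing each $Z_i$ from $P^*(\cdot|A_i,A_i')$ with fresh randomness.

From here on, $C$ denotes constants that depend only on $\pi,\sigma,d$ and the prices. The letter $\tau$ denotes quantities that tend to 0 with $\rho$ for fixed $\theta$, uniformly in the agent, $n$ and $N$.

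For an $N$-tuple $V$, let $\Delta(V|\mathcal C)$ be the expected divergence of the law of $V$ given $\mathcal C$ from its *reference law*. The reference is the product over copies of the corresponding conditional law under $P^*$, with memory states replaced by their actions. For example,

$$\Delta(O|M,M')=\mathrm E\,D_{KL}\Big(P(O|M,M')\,\Big\|\,\prod_iP^*(O_i|A_i,A_i')\Big).$$

At step $t$, write $W=W_t$ and define

$$g=\Delta(O|M,M'),\quad f=\Delta(W|M,O),\quad s=\Delta(W|M),$$

$$k=\Delta(Z|M'),\quad G_t=\Delta(W_t,O_t|M_t).$$

The chain rule gives $s=f+\Delta(O|M)$ and $\Delta(W,O|M,M')=g+f$. Also $G_0\le CN$.

We bound the middle term of (7) by

$$I(M;M')\ge I(M;Z)-I(M;Z|M')=H(Z)-H(Z|M)-H(Z|M')+H(Z|M,M').$$

Each entropy equals the cross-entropy against its reference law, minus the corresponding $\Delta$. Since $A$ and $A'$ are independent given $Z$ under $P^*$, the cost and the cross-entropies in (7) add up to $\sum_i\mathrm E\psi_i$, where $i$ indexes the copy. Moreover $\Delta(O)=\Delta(Z|M,M')=0$. The Lagrangian of the step, summed over copies, is thus at least

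$$\sum_i\mathrm E\psi_i+\gamma(g-s)+\alpha_M\big(k-\Delta(Z)\big)-\gamma_M\Delta(O|M').\tag{11}$$

We will show that $g$ and $k$ pay for all the other deviations.

### 4.3. Four Estimates

We use Pinsker's inequality freely, and its converse $D_{KL}(\mu\|\beta)\le C|\mu-\beta|^2$ when $\beta\ge1/C$. Here $|\cdot|$ is the $\ell_1$ norm. If $\beta,\beta'\ge1/C$, then

$$D_{KL}(\mu\|\beta)\le K_1+K_2+C\sqrt{K_1K_2},\tag{12}$$

where $K_1=D_{KL}(\mu\|\beta')$ and $K_2=D_{KL}(\beta'\|\beta)$. This holds because the left side minus $K_1+K_2$ equals $\sum(\mu-\beta')\log(\beta'/\beta)$.

**Lemma 8.** *Let $X,Y$ be $N$-tuples and $\mathcal C_i=(\mathcal C,Y_{<i},X_{>i})$. Let $x_i$ be the expected divergence of $P(X_i|\mathcal C_i)$ from the $i$th factor of the reference law in $\Delta(X|\mathcal C)$, and define $y_i$ likewise. Suppose $y_i\le\lambda x_i+e_i$ with $0\le\lambda<1$, and put $e=\sum_ie_i$. Then*

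$$\Delta(Y|\mathcal C)\le\lambda\Delta(X|\mathcal C)+e,\qquad \sum_ix_i\le\frac{\Delta(X|\mathcal C)+e}{1-\lambda}.$$

*Proof.* The sum identity of Csiszár and Körner states that

$$\sum_iI(X_i;Y_{<i}|\mathcal C,X_{>i})=\sum_iI(Y_i;X_{>i}|\mathcal C,Y_{<i}).$$

Call this value $J\ge0$. By the chain rule, $\sum x_i=\Delta(X|\mathcal C)+J$ and $\sum y_i=\Delta(Y|\mathcal C)+J$. Hence $\Delta(Y|\mathcal C)+(1-\lambda)J\le\lambda\Delta(X|\mathcal C)+e$, which gives both claims. $\square$

**Lemma 9.** *Let $\mathcal F'$ determine both $\mathcal F$ and a label $S$. Let laws $\beta_u$ and weights $\omega(u)$ be determined by $\mathcal F$, with the least singular value of the matrix of columns $\beta_u$ at least $1/C$. Then*

$$\mathrm E\,\big|P(S=u,X=x|\mathcal F)-\omega(u)\beta_u(x)\big|^2\le C\,\mathrm E\Big|P(X|\mathcal F)-\sum_u\omega(u)\beta_u\Big|^2+C\,\mathrm E\big|P(X|\mathcal F')-\beta_S\big|^2,$$

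*where the norm on the left is over $(u,x)$.*

*Proof.* The joint law given $\mathcal F$ differs from $P(S=u|\mathcal F)\beta_u(x)$ by at most $\mathrm E[\,|P(X|\mathcal F')-\beta_S|\mid\mathcal F]$. Summing over $u$ and using the singular value bound controls $|P(S|\mathcal F)-\omega|$. Jensen's inequality finishes the proof. $\square$

**Lemma 10.** *If $\theta$ is small enough, and then $\rho$ is small enough, every step satisfies:*

*(a) $s\le\tau G_{t-1}$.*

*(b) $\big|\sum_i\mathrm E\phi_i\big|\le C\sqrt{s(g+s)}$.*

*(c) $\Delta(Z)\le C\theta^2(g+G_{t-1})$.*

*(d) $\Delta(V|M')\le(1+\tau)\Delta(V|M,M')+\tau k$, for $V=O$ and for $V=(W,O)$.*

*Proof.* **(a)** Apply lemma 8 with $\mathcal C=M$, $X=W_{t-1}$ and $Y=W_t$. Given $\mathcal C_i$, the variable $Y_i$ is obtained from $X_i$ through $p$, as it is under the reference law. The rows of $p$ are within $C\rho$ of each other, so $y_i\le C\rho^2x_i$. Finally, $\Delta(W_{t-1}|M)\le G_{t-1}$.

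**(b)** Let $\mathcal F_i=(M,W_{<i},O_{>i})$. Given $(\mathcal F_i,O_i)$, the state $W_i$ is independent of $(O_{<i},M')$. This is because $O_{<i}$ is generated from $W_{<i}$, and $M'$ from $(M,O)$. Write $b_i(w|o)=P(W_i=w|\mathcal F_i,O_i=o)$. By the chain rule, the quantities

$$f_i=\mathrm E\,D_{KL}\big(b_i(\cdot|O_i)\,\|\,P^*(\cdot|A_i,O_i)\big)$$

sum to $f$.

Apply lemma 8 with $\mathcal C=(M,M')$, $X=O$ and $Y=W$. The law $P(W_i|\mathcal C_i)$ is the image of $P(O_i|\mathcal C_i)$ under $b_i$. Let $\beta'$ be the image of the same law under the channel $P^*(w|A_i,o)$.

In (12), convexity gives $\mathrm EK_1\le f_i$. The channel has entries at least $1/C$, so it contracts divergence by a fixed factor $\lambda_0<1$. Thus $\mathrm EK_2\le\lambda_0x_i$, and $y_i\le\frac{1+\lambda_0}2x_i+Cf_i$. Lemma 8 yields

$$\sum_i\mathrm E\big|P(O_i|\mathcal F_i,M')-P^*(\cdot|A_i,A_i')\big|^2\le C(g+f).$$

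The same argument with $\mathcal C=M$ yields

$$\sum_i\mathrm E\big|P(O_i|\mathcal F_i)-P^*(\cdot|A_i)\big|^2\le Cs.$$

For each $a$, the laws $P^*(o|a,a')$ approach the laws of $O$ given the action under $q^0$. These are linearly independent by the rank condition. Lemma 9 with $S=A_i'$ therefore shows that

$$r_i(o,a')=P(O_i=o,A_i'=a'|\mathcal F_i)-P(O_i=o|\mathcal F_i)\,q^*(a'|A_i,o)$$

satisfies $\sum_i\mathrm E|r_i|^2\le C(g+s)$. By the two centerings in (9),

$$\mathrm E\phi_i=\mathrm E\sum_{w,o,a'}r_i(o,a')\,\big(b_i(w|o)-P^*(w|A_i,o)\big)\,\phi(w,A_i,o,a').$$

Since $P(O_i=o|\mathcal F_i)\ge\min\sigma>0$, the second factor has mean square at most $Cf_i$ for each $(w,o)$. The Cauchy–Schwarz inequality and $f\le s$ give the claim.

**(c)** Apply lemma 8 with trivial $\mathcal C$, $X=(O_{t-1},O_t)$ and $Y=Z$. The world is passive and stationary, so $\Delta(X)=0$. Let $e_i'$ be the expected divergence of $P(X_i|M,M',X_{>i})$ from $P^*(\cdot|A_i,A_i')$. Conditioning also on $Z_{<i}$ does not change this law, and $\sum e_i'=\Delta(X|M,M')$.

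The laws $P^*(x|a,a')$ approach tensor products of the linearly independent laws in (b), so they are uniformly linearly independent. Lemma 9 with $S=(A_i,A_i')$ gives

$$\mathrm E\big|P(A_i,A_i'|\mathcal C_i)-P^*(\cdot,\cdot)\big|^2\le C(x_i+e_i').$$

By (10), the rows of the channel from $(A_i,A_i')$ to $Z_i$ are within $C\theta$ of each other. Hence $y_i\le C\theta^2(x_i+e_i')$. Once $C\theta^2<1$, lemma 8 gives $\Delta(Z)\le C\theta^2\Delta(X|M,M')$. The chain rule and data processing complete the bound:

$$\Delta(X|M,M')=g+\Delta(O_{t-1}|M,O_t)\le g+\Delta(O_{t-1},O_t|M)\le g+G_{t-1}.$$

**(d)** Apply lemma 8 with $\mathcal C=M'$, $X=Z$ and $Y=V$. Let $\omega=P(A_i|\mathcal C_i)$ and $\omega^*=P^*(A=\cdot\,|A_i')$. By (10), the channel from $A_i$ to $Z_i$ shrinks differences of laws by a factor no smaller than $\theta/2$. Thus $\mathrm E|\omega-\omega^*|^2\le C\theta^{-2}x_i$.

In (12), take $\beta'=\sum_a\omega(a)P^*(V_i=\cdot\,|a,A_i')$. Let $e_i'$ be the expected divergence of $P(V_i|M,M',V_{<i})$ from its reference, so that $\sum e_i'=\Delta(V|M,M')$. Conditioning also on $Z_{>i}$ does not change this law, and convexity gives $\mathrm EK_1\le e_i'$.

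The dependence of $P^*(v|a,a')$ on $a$ vanishes as $\rho\to0$. Hence $\mathrm EK_2\le\tau\,\mathrm E|\omega-\omega^*|^2\le\tau x_i$. It follows that $y_i\le(1+\tau)e_i'+\tau x_i$, and lemma 8 gives the claim. $\square$

### 4.4. Global Optimality

*Proof of theorem 7.* Let $g,s,k$ now denote sums over all steps, and let $G=\sum_{t=1}^nG_{t-1}$. Parts (a) and (d) of lemma 10 give $s\le\tau G$ and $G\le CN+2(g+s)+\tau k$. For small $\rho$ these imply

$$G\le CN+4g+\tau k,\qquad s\le CN+\tau(g+k).$$

Sum (11) over the steps and substitute (8). The terms in $\nu$ telescope to a quantity of size at most $CN$. By lemma 10,

$$nN\big(\mathcal L-\Lambda(q^*)\big)\ge-CN+\gamma(g-s)+\alpha_Mk-C\theta^2(g+G)-\gamma_M\big((1+\tau)g+\tau k\big)-C\sqrt{s(g+s)}.$$

The last term has size at most $\frac14\alpha_Sg+Cs$, and $\gamma-\gamma_M=\alpha_S$. Therefore

$$nN\big(\mathcal L-\Lambda(q^*)\big)\ge-CN+\big(\tfrac34\alpha_S-C\theta^2-\tau\big)g+(\alpha_M-\tau)k.$$

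Choose $\theta$ small, and then $\rho$ small, so that both coefficients are positive. Dividing by $nN$ gives the result. $\square$

## 5. Example: Symmetric Channel

In Fox and Tishby's first simulation, a binary state is observed correctly with probability 0.8, and the cost is the probability of a wrong guess. With $\pi$ uniform, the memoryless solution copies the observation with probability

$$\frac1{1+2^{-0.6/\alpha_S}}.$$

This exceeds $1/2$, so the rank condition holds at every price. For any prices with $\alpha_M,\alpha_S>0$, theorem 7 applies whenever the probability that the state persists lies in some interval around $1/2$. On that interval two memory states suffice. Larger memories, periodic schedules and block codes bring no long-run gain. We have not shown that the interval reaches the persistence 0.8 used in their simulation.

## 6. Conclusion

Information constraints alone make a Passive POMDP as hard as decentralized control. A single agent, with no influence on the world, can be forced to act as two provers, and block coding does not remove the obstruction. In fast-mixing worlds that satisfy the rank condition, every departure from the product solution costs at least as much as it can return later, up to a boundary term. The single-copy variational principle is then exact.

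The hardness gap is inverse polynomial, and we do not know whether it can be made constant. The radius in theorem 7 comes from a perturbative argument and is not sharp. Finding where exactness first fails, and extending it to agents whose actions affect the world, remain open.
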